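# STRONG STABILITY IMPLIES GMFCQ FOR GENERALIZED EQUATIONS WITH REGULAR OR LIMITING NORMAL CONES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günzel, Hernández Escobar, and Rückmann showed that strong stability of a stationary point implies a generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) in three settings: M-stationarity and S-stationarity for complementarity constraints, and stationarity for closed convex constraints. We give one short proof of all three results, based on a cutoff function and Brouwer's fixed point theorem. The setting is finite-dimensional, with $\mathcal C^2$ data and perturbations. The proof also covers the regular and the limiting normal cone of an arbitrary closed set. In addition, we prove their equivalence of weak and strong stability without assuming outer semicontinuity.

**Key words.** generalized equation, strong stability, constraint qualification, normal cone, Brouwer's fixed point theorem

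**MSC codes.** 90C31, 49K40, 49J53, 90C33

## 1. Introduction

Let $\Theta:\mathbb R^n\!\times\!\{0\}\mapsto\Theta$ be fixed throughout as a mapping $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$ whose values are cones. With a pair $P=(f,F)$, where $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ and $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$, we associate the generalized equation

$$Df(x)=\theta^\top DF(x)\quad\text{for some }\theta\in\Theta(F(x)).\tag{1.1}$$

Its solutions $x$ are the *stationary points* of $P$. Such a point is *weakly stable* if every problem $\mathcal C^2$-close to $P$ has exactly one stationary point in a fixed ball around it. *Strong stability*, which goes back to Kojima [9], also asks that this point tend to the original one as the perturbation tends to zero.

For standard nonlinear programs, Günzel and Jongen [6] proved that strong stability forces the Mangasarian–Fromovitz constraint qualification; a semi-infinite version is in [4]. The framework (1.1) is due to Günzel, Hernández Escobar, and Rückmann [5]. Their central result is that strong stability implies GMFCQ for M-stationary points, for S-stationary points, and for closed convex constraints [5, Theorems 5.2, 5.6, and 6.5]. On the way, they show that weak and strong stability coincide if $\Theta$ is outer semicontinuous [5, Theorem 4.6].

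The three cases have separate proofs in [5], and we know of no later simplification. The convex case alone uses inner stationarity, boundedness of multipliers, a measure-zero argument, a rotation into the relative interior of the normal cone, and a generalized Stiemke alternative. None of these is needed in our proof. Its idea can be seen in one variable.

*Example* 1.1. Perturb the degenerate constraint $x^2\ge0$ to $x^2+ax\ge t$, where $|a|\le\kappa$ and $t>0$. The origin is infeasible for every $a$. The feasible points in $[-\kappa,\kappa]$ are positive if $a=\kappa$ and negative if $a=-\kappa$. Hence no feasible point in this interval can be chosen continuously in $a$.

In higher dimensions, Brouwer's theorem replaces the intermediate value theorem. The paper has three aims:

- To prove, for arbitrary $\Theta$, one necessary condition for weak stability (Theorem 3.4).
- To remove outer semicontinuity from the equivalence of weak and strong stability (Theorem 4.1).
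- To deduce the three GMFCQ theorems of [5], together with an extension to arbitrary closed sets (Theorems 5.1 and 6.1).

Several devices are borrowed. Creating a second stationary point with a cutoff function occurs in [5, Remark 3.14 and Theorem 3.19], following [6]. The statement and the perturbation in Lemma 3.2 come from [5, Theorem 3.19 and Lemma 3.13]. The shift in section 5 is a variant of the first step in the proof of [5, Theorem 5.2]. Rank-one corrections like that in Theorem 3.4 are familiar from metric regularity [3], and topological methods already appear in [9]. To our knowledge, the new steps are the direct proof of continuity in Lemma 3.1 and the fixed point argument in Lemma 3.3.

Section 2 fixes the notation, and section 3 contains the main proof. Section 4 compares the stability concepts. Sections 5 and 6 give the applications and do not depend on section 4.

## 2. Notation and auxiliary facts

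We write $B^n(x,\delta)$ for the closed Euclidean ball and treat gradients as row vectors. A *cone* is a set that is invariant under multiplication by positive numbers. The values of $\Theta$ need not be closed, convex, or nonempty, and need not contain the origin. Put

$$C=\operatorname{dom}\Theta=\{y\in\mathbb R^m\mid\Theta(y)\ne\emptyset\}.$$

Let $\Sigma(P)$ be the set of stationary points of $P=(f,F)$. Whether $x\in\Sigma(P)$ depends only on the value and the first derivative of $P$ at $x$. Also, $x\in\Sigma(P)$ implies $F(x)\in C$.

For a $\mathcal C^2$ mapping $G$ and $V\subset\mathbb R^n$, let $\|G\|^V$ be the supremum over $V$ of the absolute values of the components of $G$ and of their partial derivatives up to order two. A *cutoff function* is a compactly supported $\xi\in\mathcal C^2(\mathbb R^n,\mathbb R)$. Given two concentric balls of different radii, there is one that equals $1$ near the smaller ball and is supported in the larger. The product rule gives

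$$\|\xi G\|^V\le4\,\|\xi\|^{\mathbb R^n}\,\|G\|^{V\cap\operatorname{supp}\xi}.\tag{2.1}$$

From now on, $\bar P=(\bar f,\bar F)$ and $\bar x\in\Sigma(\bar P)$ are fixed, and $\bar y=\bar F(\bar x)$.

**Definition 2.1** (see [5, Definitions 3.3, 3.4, and 3.9]).

(i) The point $\bar x$ is *weakly stable* if there are $\bar\delta,\bar\varepsilon>0$ such that $|\Sigma(P)\cap B^n(\bar x,\bar\delta)|=1$ whenever $\|P-\bar P\|^{B^n(\bar x,\bar\delta)}\le\bar\varepsilon$.

(ii) It is *strongly stable* if there is $\bar\delta>0$ such that every $\delta\in(0,\bar\delta]$ admits $\varepsilon>0$ with

$$|\Sigma(P)\cap B^n(\bar x,\bar\delta)|=|\Sigma(P)\cap B^n(\bar x,\delta)|=1\quad\text{whenever }\|P-\bar P\|^{B^n(\bar x,\bar\delta)}\le\varepsilon.$$

(iii) *GMFCQ* holds at $\bar x$ if $\ker D\bar F(\bar x)^\top\cap\Theta(\bar y)\subset\{0\}$.

Clearly, strong stability implies weak stability.

For $y\in C$, let $\widehat N_C(y)$ be the *regular normal cone* [10, Chapter 6]. Thus $\eta\in-\widehat N_C(y)$ means that, for every $\gamma>0$,

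$$\langle\eta,w-y\rangle\ge-\gamma\|w-y\|\quad\text{for all }w\in C\text{ sufficiently close to }y.\tag{2.2}$$

The *limiting normal cone* $N_C(y)$ consists of all limits of vectors $v^k\in\widehat N_C(y^k)$ with $y^k\in C$ and $y^k\to y$. Both cones are empty for $y\notin C$.

Apart from calculus and linear algebra, our proofs use only the following result.

**Theorem 2.2** (Brouwer [2]). *Every continuous mapping of a closed ball in $\mathbb R^n$ into itself has a fixed point.*

## 3. Weak stability and a constraint qualification

In this section, $\bar x$ is assumed to be weakly stable. With $\bar\delta$ and $\bar\varepsilon$ from Definition 2.1 (i), put

$$B=B^n(\bar x,\bar\delta),\qquad W=\{P\mid\|P-\bar P\|^B<\bar\varepsilon\}.$$

Problems are compared in the seminorm $\|\cdot\|^B$, so $W$ is open. For $P\in W$, let $\hat x(P)$ be the only element of $\Sigma(P)\cap B$.

**Lemma 3.1.** *The mapping $\hat x:W\to B$ is continuous.*

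*Proof.* Let $P^0\in W$, $x^0=\hat x(P^0)$, and $\delta>0$. Choose a cutoff function $\xi$ that equals $1$ near $x^0$ and is supported in $B^n(x^0,\delta)$. If $P\in W$ is sufficiently close to $P^0$, then (2.1) shows that

$$Q=P+\xi\,(P^0-P)\in W.$$

Since $Q=P^0$ near $x^0$, we have $\hat x(Q)=x^0$. On the open complement of $B^n(x^0,\delta)$, we have $Q=P$. If $\hat x(P)$ belonged to this complement, it would be a second stationary point of $Q$ in $B$. Hence $\|\hat x(P)-x^0\|\le\delta$. □

**Lemma 3.2.** *Let $P=(f,F)\in W$ and $z\in B$. If $\eta^\top DF(z)=0$ for a unit vector $\eta\in\Theta(F(z))$, then $z=\hat x(P)$.*

*Proof.* For $t>0$, let $F^t(x)=F(x)+t\,\eta\,Df(z)(x-z)$. Then $F^t(z)=F(z)$ and $(\eta/t)^\top DF^t(z)=Df(z)$. So $\hat x(f,F^t)=z$ for all small $t>0$. Let $t\to0$ and use Lemma 3.1. □

The next lemma is the main step. It does not require $\eta$ to belong to $\Theta(F(z))$.

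**Lemma 3.3.** *Let $P=(f,F)\in W$ and $z=\hat x(P)$. Then no unit vector $\eta\in-\widehat N_C(F(z))$ satisfies $\eta^\top DF(z)=0$.*

*Proof.* Suppose that such an $\eta$ exists, and translate the coordinates so that $z=0$. Choose $\theta\in\Theta(F(0))$ with $Df(0)=\theta^\top DF(0)$. For $a\in\mathbb R^n$ and $t\ge0$, define

$$f^a(x)=f(x)+\langle\theta,\eta\rangle\langle a,x\rangle,\qquad F^{a,t}(x)=F(x)+\bigl(\langle a,x\rangle-t\bigr)\eta.$$

Fix $\kappa\in(0,\tfrac12]$ such that $(f^a,F^{a,t})\in W$ for all $(a,t)\in B^n(0,\kappa)\times[0,\kappa]$. By Lemma 3.1, the mapping

$$x(a,t)=\hat x(f^a,F^{a,t})$$

is continuous on this compact set. Since $F^{a,0}(0)=F(0)$ and $Df^a(0)=\theta^\top DF^{a,0}(0)$, we have $x(a,0)=0$ for every $a$. Therefore $x(a,t)\to0$ uniformly in $a$ as $t\to0$.

For each $t\in(0,\kappa]$, Theorem 2.2 gives a fixed point $a_t$ of the mapping

$$B^n(0,\kappa)\to B^n(0,\kappa),\qquad a\mapsto-\kappa\,\frac{x(a,t)}{\|x(a,t)\|+t}.$$

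Put $x_t=x(a_t,t)$ and $d_t=\|x_t\|+t$. Then $d_t>0$, and $d_t\to0$ as $t\to0$. From $\|x_t\|^2\ge(\|x_t\|-t)\,d_t$ and $\kappa\le\frac12$, we get

$$\langle a_t,x_t\rangle-t=-\kappa\frac{\|x_t\|^2}{d_t}-t\le-\kappa\|x_t\|-(1-\kappa)t\le-\kappa d_t.\tag{3.1}$$

The point $y_t=F^{a_t,t}(x_t)$ lies in $C$, because $x_t$ is stationary. Moreover,

$$y_t-F(0)=DF(0)x_t+\bigl(\langle a_t,x_t\rangle-t\bigr)\eta+o(d_t).$$

Thus $\|y_t-F(0)\|=O(d_t)$, while $\eta^\top DF(0)=0$ and (3.1) give

$$\langle\eta,y_t-F(0)\rangle\le-\kappa d_t+o(d_t).$$

This contradicts (2.2) at $y=F(0)$. □

Let $\widetilde\Theta(\bar y)$ be the set of all limits of sequences

$$\eta^k\in\Theta(y^k)\cap\bigl(-\widehat N_C(y^k)\bigr)\quad\text{with }y^k\to\bar y.\tag{3.2}$$

**Theorem 3.4.** *Let $\Theta$ be any cone-valued mapping. If $\bar x$ is weakly stable, in particular if it is strongly stable, then*

$$\ker D\bar F(\bar x)^\top\cap\widetilde\Theta(\bar y)\subset\{0\}.$$

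*If, in addition, $\Theta(\bar y)\subset\widetilde\Theta(\bar y)$, then GMFCQ holds at $\bar x$.*

*Proof.* Suppose that the intersection contains $\eta\ne0$, and take $\eta^k\to\eta$ and $y^k$ as in (3.2). Since the sets involved are cones, we may assume that $\|\eta^k\|=\|\eta\|=1$. Define

$$F^k(x)=\bar F(x)+y^k-\bar y-\eta^k(\eta^k)^\top D\bar F(\bar x)(x-\bar x).$$

Then $F^k(\bar x)=y^k$ and $(\eta^k)^\top DF^k(\bar x)=0$. Because $y^k\to\bar y$ and $(\eta^k)^\top D\bar F(\bar x)\to0$, we have $(\bar f,F^k)\in W$ for large $k$. Lemma 3.2 now gives $\hat x(\bar f,F^k)=\bar x$, which contradicts Lemma 3.3. □

The additional hypothesis in Theorem 3.4 cannot simply be omitted.

*Example* 3.5. Let $n=1$, $\bar f=0$, $\bar F(x)=(x,0)$, and $\bar x=0$. Let $\Theta(y)=\mathbb R^2$ if $y_1=0$, and $\Theta(y)=\emptyset$ otherwise. For problems near $\bar P$, the stationary points in $[-1,1]$ are the zeros of $F_1$. So $\bar x$ is strongly stable, although $\eta=(0,1)^\top$ violates GMFCQ. Here $\widetilde\Theta(\bar y)=\mathbb R\times\{0\}$.

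The lemmas also recover [5, Theorem 3.25], which describes this situation. It is not used later.

**Corollary 3.6.** *If $\bar x$ is weakly stable and GMFCQ fails at $\bar x$, then*

(i) *$D\bar f(\bar x)$ is an interior point of $\{\theta^\top D\bar F(\bar x)\mid\theta\in\Theta(\bar y)\}$;*

(ii) *$\dim\operatorname{span}\Theta(\bar y)>n$;*

(iii) *$\dim\operatorname{span}(V'\cap C)\ge m-n$ for every neighborhood $V'$ of $\bar y$.*

*Proof.* By Lemma 3.2, $\bar x$ is stationary for $(\bar f+\langle v,\cdot\rangle,\bar F)$ for all small $v$. This is (i). Hence the linear mapping $D\bar F(\bar x)^\top$ sends $\operatorname{span}\Theta(\bar y)$ onto $\mathbb R^n$. It has a nontrivial kernel on that space, which gives (ii). Finally, $(V'\cap C)^\perp\subset-\widehat N_C(\bar y)$, so $D\bar F(\bar x)^\top$ is injective on $(V'\cap C)^\perp$ by Lemma 3.3. This subspace therefore has dimension at most $n$, which gives (iii). □

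## 4. Strong stability when the cone-valued mapping is arbitrary

For outer semicontinuous $\Theta$, the following result is [5, Theorem 4.6].

**Theorem 4.1.** *For any cone-valued mapping $\Theta$ and any $\bar x\in\Sigma(\bar P)$, these statements are equivalent:*

(i) *$\bar x$ is weakly stable.*

(ii) *$\bar x$ is strongly stable.*

(iii) *There are a neighborhood $V$ of $\bar x$ and a $\|\cdot\|^V$-neighborhood of $\bar P$ on which $\Sigma(P)\cap V$ is a single point that depends continuously on $P$.*

*Proof.* The implication (ii) ⇒ (i) is immediate, and (i) ⇒ (iii) is Lemma 3.1.

Assume (iii), and fix a ball $B=B^n(\bar x,\bar\delta)\subset V$. It suffices to verify Definition 2.1 (ii) for $0<\delta<\bar\delta$. By (iii), there is $\gamma>0$ such that every $Q$ with $\|Q-\bar P\|^{\mathbb R^n}\le\gamma$ has exactly one stationary point in $V$, and this point lies in $B^n(\bar x,\delta)$.

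Choose a cutoff function $\xi$ that equals $1$ near $B^n(\bar x,\delta)$ and is supported in $B$. Choose another one, $\psi$, that equals $1$ near $B$. Given $P$ and $z\in B$, let $T_z$ be the first-order Taylor polynomial of $P-\bar P$ at $z$, and put

$$Q=\bar P+\xi\,(P-\bar P),\qquad Q_z=\bar P+\psi\,T_z.$$

By (2.1) and the compactness of $\operatorname{supp}\psi$, both problems are within $c\,\|P-\bar P\|^B$ of $\bar P$ in $\|\cdot\|^{\mathbb R^n}$, where $c>0$ does not depend on $P$ or $z$.

Let $\|P-\bar P\|^B\le\gamma/c$. Since $P=Q$ near $B^n(\bar x,\delta)$, the problem $P$ has exactly one stationary point in that ball. If $z\in\Sigma(P)\cap B$, then $z\in\Sigma(Q_z)\cap V$, because $P$ and $Q_z$ agree to first order at $z$. Hence $z\in B^n(\bar x,\delta)$, and (ii) follows. □

## 5. Application to complementarity constraints

Consider the constraints $\min\{r_l(x),s_l(x)\}=0$, $l\in L$, where $L$ is finite. Here $F=(r,s)$ and

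$$C=\{y=(y^r,y^s)\in\mathbb R^{2|L|}\mid\min\{y^r_l,y^s_l\}=0,\ l\in L\}.$$

An index $l$ is *biactive* at $y$ if $y^r_l=y^s_l=0$. The cones $\Xi_s(y)$, $\Xi_m(y)$, and $\Xi_c(y)$ are empty for $y\notin C$. For $y\in C$, they consist of the vectors $(\rho,\sigma)$ that satisfy $\rho_ly^r_l=\sigma_ly^s_l=0$ for all $l\in L$ and, at each biactive index, the following condition:

- for $\Xi_s$ (S-stationarity): $\rho_l\ge0$ and $\sigma_l\ge0$;
- for $\Xi_m$ (M-stationarity): $\rho_l,\sigma_l>0$ or $\rho_l\sigma_l=0$;
- for $\Xi_c$ (C-stationarity): $\rho_l\sigma_l\ge0$.

All three mappings have domain $C$, and $\Xi_s(y)\subset\Xi_m(y)\subset\Xi_c(y)$.

**Theorem 5.1.** *Let $\Theta$ be one of $\Xi_s$, $\Xi_m$, $\Xi_c$. If $\bar x$ is weakly stable, in particular if it is strongly stable, then*

$$\ker D\bar F(\bar x)^\top\cap\Xi_m(\bar y)=\{0\}.\tag{5.1}$$

*Hence GMFCQ holds at $\bar x$ if $\Theta=\Xi_m$ or $\Theta=\Xi_s$.*

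*Proof.* By Theorem 3.4, it is enough to show that $\Xi_m(\bar y)\subset\widetilde\Theta(\bar y)$.

First, let $\eta=(\rho,\sigma)\in\Xi_s(y)$, and let $w\in C$ be close to $y$. Then

$$\langle\eta,w-y\rangle=\sum_{l\in L}(\rho_lw^r_l+\sigma_lw^s_l).$$

If $y^r_l>0$, then $\rho_l=0$ and $w^s_l=0$, so the $l$th term vanishes. The case $y^s_l>0$ is symmetric, and the biactive terms are nonnegative. Thus $\Xi_s(y)\subset\Theta(y)\cap(-\widehat N_C(y))$.

Now let $\eta=(\rho,\sigma)\in\Xi_m(\bar y)$. Modify $\bar y$ at each biactive index as follows. If $\rho_l<0$, then $\sigma_l=0$, and we replace $\bar y^s_l$ by $1/k$. If $\sigma_l<0$, then $\rho_l=0$, and we replace $\bar y^r_l$ by $1/k$. The resulting points $y^k\in C$ converge to $\bar y$ and satisfy $\eta\in\Xi_s(y^k)$. So (3.2) holds with $\eta^k=\eta$. □

*Remark* 5.2. Theorem 5.1 contains [5, Theorems 5.2 and 5.6]. For S-stationarity it gives more, since (5.1) involves the larger cone $\Xi_m(\bar y)$. For C-stationarity, GMFCQ itself can fail at a strongly stable point [8, section 5]. Necessary conditions for that case are studied in [7], and we claim no novelty for it.

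## 6. Application to abstract constraints

Finally, consider a constraint $F(x)\in C$, where $C\subset\mathbb R^m$ is closed.

**Theorem 6.1.** *Assume one of the following:*

(a) *$C$ is closed and convex, $\Theta(y)=\{\eta\mid\langle\eta,w-y\rangle\ge0\text{ for all }w\in C\}$ for $y\in C$, and $\Theta(y)=\emptyset$ otherwise.*

(b) *$C$ is closed, and $\Theta=-\widehat N_C$ or $\Theta=-N_C$.*

*If $\bar x$ is weakly stable, in particular if it is strongly stable, then GMFCQ holds at $\bar x$.*

*Proof.* In both cases, $\operatorname{dom}\Theta=C$. In case (a), every $\eta\in\Theta(\bar y)$ satisfies (2.2) at $\bar y$, so constant sequences in (3.2) give $\Theta(\bar y)\subset\widetilde\Theta(\bar y)$. In case (b), the definition of $N_C$ gives $\widetilde\Theta(\bar y)=-N_C(\bar y)\supset\Theta(\bar y)$. Apply Theorem 3.4. □

*Remark* 6.2. Case (a) is [5, Theorem 6.5]. In that case GMFCQ is equivalent to Robinson's condition $0\in\operatorname{int}[\bar F(\bar x)+D\bar F(\bar x)\mathbb R^n-C]$; see [1, Corollary 2.98]. The choice $C=\{0\}^p\times\mathbb R^q_+$ gives the result of [6] for standard nonlinear programs.

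## REFERENCES

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[2] L. E. J. Brouwer, *Über Abbildung von Mannigfaltigkeiten*, Math. Ann., 71 (1911), pp. 97–115.

[3] A. L. Dontchev, A. S. Lewis, and R. T. Rockafellar, *The radius of metric regularity*, Trans. Amer. Math. Soc., 355 (2003), pp. 493–517.

[4] D. Dorsch, H. Günzel, F. Guerra-Vázquez, and J.-J. Rückmann, *Semi-infinite programming: Strong stability implies EMFCQ*, J. Convex Anal., 19 (2012), pp. 999–1008.

[5] H. Günzel, D. Hernández Escobar, and J.-J. Rückmann, *Strongly stable stationary points for a class of generalized equations*, SIAM J. Optim., 33 (2023), https://doi.org/10.1137/21M146750X.

[6] H. Günzel and H. T. Jongen, *Strong stability implies Mangasarian–Fromovitz constraint qualification*, Optimization, 55 (2006), pp. 605–610.

[7] D. Hernández Escobar and J.-J. Rückmann, *MPCC: On necessary conditions for the strong stability of C-stationary points*, Optimization, 68 (2019), pp. 593–613.

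[8] D. Hernández Escobar and J.-J. Rückmann, *MPCC: Strongly stable C-stationary points when the number of active constraints is $n+1$*, Optimization, 69 (2020), pp. 1039–1067.

[9] M. Kojima, *Strongly stable stationary solutions in nonlinear programs*, in Analysis and Computation of Fixed Points, S. M. Robinson, ed., Academic Press, New York, 1980, pp. 93–138.

[10] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

*Typographical correction.* The first sentence of section 1 should read: "Fix a set-valued mapping $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$ whose values are cones."
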